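# Single-Site Entropy and Area Laws for Gapped Chains with Bounded Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider chains of separable Hilbert spaces with semibounded, possibly unbounded, on-site terms, bounded nearest neighbor interactions and a unique gapped ground state. We show that if every site has von Neumann entropy at most $S_{\max}$, then the entropy across every cut is at most $C(1+S_{\max})^3\log^9(2+S_{\max})$. The constant depends only on the ratio of interaction strength to gap. In this class, an area law therefore holds exactly when the single-site entropies are bounded.

We also settle the corresponding question for Rényi entropies of positive order: a single-site bound of order $\beta$ implies a cut bound of order $\alpha$ if and only if $\beta\le1\le\alpha$. Under a single-site bound of order $\beta<1$, quasi-polynomial Tensor Train (TT) ranks suffice to approximate the ground state, while polynomial ranks in general do not.

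## 1. Introduction

Can the entanglement of a long chain be bounded by looking at one site at a time? For arbitrary states it cannot, as nested Bell pairs show. For gapped ground states on sites of finite dimension $n$, Hastings [10] proved an area law. The bound of Arad, Kitaev, Landau and Vazirani [6] is, at fixed gap, essentially cubic in $\log n$. For infinite-dimensional sites something must take the place of $\log n$, since any two-site vector $\psi$ is the gapped ground state of $1-|\psi\rangle\langle\psi|$.

Ali [1] studied such chains with unbounded on-site terms and bounded interactions. His area law requires, besides the gap, three hypotheses: bounded commutators between on-site terms and interactions, a bound $S_{\max}$ on the single-site entropies, and an unverified low-rank approximation rate for an auxiliary operator. There the last hypothesis replaces the finite dimension, and $S_{\max}$ has a supporting role. We ask whether $S_{\max}$ *alone* can replace $\log n$, and which entropies have this property.

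We obtain three results for chains with bounded nearest neighbor interactions and a unique gapped ground state.

- The von Neumann entropy can replace $\log n$. Up to logarithms, the bound is still cubic (Theorem 4.9). The other two hypotheses of [1] are not needed.
- A single-site Rényi bound of order $\beta>0$ gives a cut bound of order $\alpha>0$ precisely when $\beta\le1\le\alpha$ (Corollary 4.10). In finite dimension, by contrast, all positive orders obey an area law [13].
- Uniform algebraic decay of the single-site singular values gives quasi-polynomial TT ranks (Theorem 4.12), but not polynomial ones (Corollary 3.4).

The closest area laws in infinite dimensions are those for gauge theories and bosons in [3, 14]. They admit certain unbounded interactions, which we do not. They rely on exponential or stretched exponential tails of a local quantum number, which allow each site to be truncated.

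An entropy bound is too weak for this. Truncating a site to dimension $e^K$ can lose weight of order $S_{\max}/K$, whereas the argument of [6] needs about $K^2$ truncated sites. Our main new step, Proposition 4.5, removes this obstacle. It shows that after a local change of basis a block can be truncated with exponentially small error, at a polynomial cost in the logarithm of the dimension. We combine it with a variational method from the recent two-dimensional area law [20].

Section 2 fixes notation. Section 3 introduces the Hamiltonians and gives the negative results. Section 4 proves the positive results, and Section 5 discusses what remains open.

## 2. Notation

Let $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_d$, with separable factors and $d\ge2$. *Cut $j$* lies between sites $j$ and $j+1$. We write $B_r(j)=[j-r+1,j+r]$, and $I^r$ for the set of sites within distance $r$ of an interval $I$.

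For a unit vector $\psi$, let $\omega(A)=\langle\psi,A\psi\rangle$. Let $\rho_I$ be its marginal on $I$, with the abbreviations $\rho_j$ for one site and $\rho_{1,j}$ for $[1,j]$. If $\sigma^j_1\ge\sigma_2^j\ge\cdots$ are the singular values at cut $j$, put
$$T_j(r)=\sum_{k>r}(\sigma^j_k)^2 .$$
The TT ranks of a vector are its Schmidt ranks at the cuts. As in [1], a family of states is *approximable* if the TT ranks needed for a fixed accuracy grow at most polynomially in $d$.

Logarithms are natural. The Rényi entropy $S^\alpha(\rho)=(1-\alpha)^{-1}\log\operatorname{tr}\rho^\alpha$ is non-increasing in $\alpha$, and $S^1=S$ is the von Neumann entropy. We use subadditivity of $S$ and two further standard facts.

- **Markov's inequality.** If $S(\rho)\le h$ and $0<p<1$, the projection onto the eigenvalues $\ge e^{-h/p}$ has rank at most $e^{h/p}$ and weight at least $1-p$.
- **Uhlmann's theorem.** If the marginals on $B$ of two unit vectors in $\mathcal H_A\otimes\mathcal H_B$ differ by at most $\delta>0$ in trace norm, some unitary on $A$ maps one vector to within $2\sqrt\delta$ of the other.

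## 3. Single-Site Entropy and Area Laws

**Assumption 3.1.** The Hamiltonian is
$$H=\sum_{j=1}^dH_j+\sum_{j=1}^{d-1}\Phi_j,$$
with the following properties.

1. (On-Site Terms). $H_j$ is self-adjoint on $\mathcal H_j$ and bounded below.
2. (Interactions). $\Phi_j$ is self-adjoint, acts on sites $j,j+1$, and $\|\Phi_j\|\le J$.
3. (Gap). There is a unit vector $\psi$ with $H\psi=E\psi$ and $H-E\ge\Delta(1-|\psi\rangle\langle\psi|)$, where $\Delta>0$.

We ask whether $\max_jS^\alpha(\rho_{1,j})$ is bounded by a function of $J/\Delta$ and of an upper bound for $\max_jS^\beta(\rho_j)$. The answer is the following table.

| | cut order $0<\alpha<1$ | cut order $\alpha\ge1$ |
|---|---|---|
| site order $0<\beta\le1$ | no | **yes** |
| site order $\beta>1$ | no | no |

In this section we prove the negative entries. The examples use sites $\mathbb C|\emptyset\rangle\oplus\mathbb C^D$, which are either empty or hold a particle of color $a\in\{1,\dots,D\}$. Let $\Omega=D^{-1/2}\sum_a|aa\rangle$.

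### 3.1. Orders Above One

**Proposition 3.2.** *For each $D$ there is a four-site chain satisfying Assumption 3.1 with $J=1$ and $\Delta=1/9$, such that $S^\beta(\rho_j)\le\frac{\beta}{\beta-1}\log2$ for all $j$ and all $\beta>1$, while $S^\alpha(\rho_{1,2})=\log D$ for all $\alpha$.*

*Proof.* Put $e_a=(|a\emptyset\rangle+|\emptyset a\rangle)/\sqrt2$. Let $\Phi_1$ and $\Phi_3$ project onto the orthogonal complement of the $e_a$. Let $\Phi_2$ project onto $(\mathbb C^D\otimes\mathbb C^D)\ominus\Omega$, and let $H_j=0$. Then $\psi=D^{-1/2}\sum_ae_a\otimes e_a$ has energy zero. Each $\rho_j$ has the eigenvalue $1/2$, and the entropy statements follow.

Let $\Pi=(1-\Phi_1)(1-\Phi_3)$. For a unit vector $\varphi\perp\psi$ we have $\|\Phi_2\Pi\varphi\|=\frac12\|\Pi\varphi\|$, so $\|\Pi\varphi\|\le2\|\Phi_2\varphi\|+2\|(1-\Pi)\varphi\|$. Hence
$$1\le8\|\Phi_2\varphi\|^2+9\|(1-\Pi)\varphi\|^2\le9\langle\varphi,H\varphi\rangle.\qquad\square$$

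### 3.2. Orders Below One

We hide many entangled pairs in a component of small weight. This mechanism appears in [23] and, for gapped ground states, in [16]. Nested colored pairs are familiar from [17].

**Proposition 3.3.** *Fix $0<\beta<1$. For each $m$ there is a chain of $2m$ sites satisfying Assumption 3.1 with $J=1/4$ and $\Delta=3/8$, such that $\operatorname{tr}\rho_j^\beta\le4$ for all $j$. For every $\alpha<1$, these chains satisfy $S^\alpha(\rho_{1,m})\to\infty$ as $m\to\infty$.*

*Proof.* Put $D=(8m+8)^{m^2}$ and $\eta=\frac18D^{-1/(2\beta)}$. Attach a flag qubit to site $m$, with $f=|1\rangle\langle1|$ and flip operator $X$. Let $n_j=1-|\emptyset\rangle\langle\emptyset|$, let $K_j=\sum_a|a\emptyset\rangle\langle\emptyset a|+\text{h.c.}$ act on sites $j,j+1$, and let $A=|\Omega\rangle\langle\emptyset\emptyset|$ act on sites $m,m+1$. Define
$$H=H^0-\eta X,\qquad H^0=\sum_jn_j+f-\tfrac14\sum_{j\ne m}K_j-\tfrac14f(A+A^*).$$

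**I.** Since $K_j\le n_j+n_{j+1}$ and $f(A+A^*)\le f$, we have $H^0\ge\frac12(\sum_j n_j+f)$. Moreover, $H^0$ annihilates the empty chain with flag $0$, which we call the vacuum. Thus $H$ has a unique ground state $\psi$, with $-\eta\le E\le0$ and gap at least $3/8$.

By the eigenvalue equation, the part of $\psi$ orthogonal to the vacuum has norm at most $2\eta$. Each site has dimension at most $2D+2$, so
$$\operatorname{tr}\rho_j^\beta\le1+(2D+1)^{1-\beta}(4\eta^2)^\beta\le4.$$

**II.** A *configuration* consists of a flag value and an occupation pattern with equally many particles on both sides of cut $m$. We identify it with the vector in which the $i$-th particles to the left and to the right of the cut have joint color state $\Omega$, for every $i$. These orthonormal vectors span an invariant subspace containing the vacuum. On this subspace $H$ has non-positive off-diagonal entries. Hence $\psi$ lies in it and may be taken to have non-negative coefficients.

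The diagonal entries of $H-E$ are at most $2m+2$. By the eigenvalue equation, a hop or a pair creation therefore reduces a coefficient by a factor of at most $8m+8$. Likewise, the empty configuration with flag $1$ has coefficient at least $\eta/4$. The full configuration is reached from it by $m$ creations and $m(m-1)$ hops, so its coefficient is at least $\eta/(4D)$.

The operator $\rho_{1,m}$ is block diagonal in the particle number. Its $m$-particle block has $D^m$ equal nonzero eigenvalues, of total weight at least
$$p:=2^{-10}D^{-2-1/\beta}.\tag{3.1}$$
Thus $\operatorname{tr}\rho_{1,m}^\alpha\ge p^\alpha D^{m(1-\alpha)}\to\infty$. $\square$

**Corollary 3.4.** *For each $0<\beta<1$ there are chains of arbitrarily large length $d$, satisfying Assumption 3.1 with $J=1/4$, $\Delta=3/8$ and $\operatorname{tr}\rho_j^\beta\le4$, such that every vector within distance $1/2$ of the ground state has a TT rank of at least*
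$$\exp\big(c_\beta(\log d)^{3/2}(\log\log d)^{-1/2}\big).$$

*Proof.* Place $n=\lceil2/p\rceil$ uncoupled copies of the previous chain side by side. The ground state is $\Psi=\psi^{\otimes n}$. Suppose $\varphi$ has TT ranks at most $D^m/2$.

Contract $\varphi$ with $\psi$ in all copies but the $i$-th. The result has Schmidt rank at most $D^m/2$ at its central cut. By (3.1), its part orthogonal to $\psi$ has squared norm at least $\frac p2|\langle\Psi,\varphi\rangle|^2$. For different $i$, these parts correspond to components of $\varphi$ orthogonal to each other and to $\Psi$. Hence $\|\varphi\|^2\ge2|\langle\Psi,\varphi\rangle|^2$, which gives $\|\Psi-\varphi\|^2\ge1/2$.

Finally, $d=2mn$ and $\log d\asymp\log D\asymp m^2\log m$. $\square$

These chains have uniformly bounded terms, so they also satisfy the commutator assumption of [1]. Thus the ground state factorization in [1] does not imply approximability, as was conjectured there, even if the single-site entropies are bounded.

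## 4. Ground State Entropy and Approximability

Throughout this section Assumption 3.1 holds and $S(\rho_j)\le S_{\max}$ for all $j$. Put $\bar S=1+S_{\max}$. We rescale so that $J=1$ and, decreasing $\Delta$ if necessary, assume $\Delta\le1$. The positive constants $c,C$ depend only on $\Delta$. We extend the chain by one-dimensional sites whenever an interval would leave it.

We use two integers $2\le b\le s$, to be chosen in Proposition 4.7. A quantity is *negligible* if it is at most $Cs^Ce^{-cb}$, and $X\approx Y$ means that $\|X-Y\|$ is negligible. Square roots and sums of polynomially many (in $s$) negligible quantities are negligible.

### 4.1. Locality

For an interval $I$, let $H_I$ be the sum of the terms of $H$ supported in $I$, and let $\tau_t^I(A)=e^{itH_I}Ae^{-itH_I}$. For half chains we write $H_{\le j}$ and $H_{>j}$.

**Lemma 4.1.** *For every interval $I$, $\ \omega(H_I-\inf\operatorname{spec} H_I)\le4$.*

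*Proof.* Write $H=H_I+H_{I^c}+V$ with $\|V\|\le2$, and let $e_I,e_{I^c}$ be the bottoms of the two spectra. Then $\omega(H_I)+e_{I^c}-2\le E\le e_I+e_{I^c}+2$. $\square$

We use the Lieb–Robinson bound for unbounded on-site terms [19, Section 3] in the following form. There is an absolute constant $v$ such that, for all intervals $\Lambda,I$, all $r\ge1$ and all bounded $A$ supported on $I$,
$$\|\tau_t^\Lambda(A)-\tau_t^{\Lambda\cap I^r}(A)\|\le C|I|\,\|A\|\,|t|\,e^{v|t|-r}.\tag{4.1}$$

It has two standard consequences. The first is exponential clustering [12, 18]: if $O$ is supported outside $I^r$, then
$$|\omega(OA)-\omega(O)\omega(A)|\le C|I|e^{-cr}\|A\|\|O\|.\tag{4.2}$$
No dimension enters here. Indeed, if $\omega(A)=0$ and $\tau_t$ is the full dynamics, the spectral theorem gives
$$\int e^{-t^2/2r}\,\omega([O,\tau_t(A)])\frac{dt}{\pi it}=2\omega(OA)+O(e^{-r\Delta^2/2})\|A\|\|O\|.$$
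One then bounds the integral by (4.1) for $|t|\le r/2v$, and trivially elsewhere.

The second consequence concerns an interval $\Lambda$ divided into $\Lambda_1,\Lambda_2$ by cut $j$. Write
$$e^{itH_\Lambda}=w(t)\,e^{itH_{\Lambda_1}}e^{itH_{\Lambda_2}}.\tag{4.3}$$
Then $w'=i\tau_t^\Lambda(\Phi_j)w$. By (4.1), for $|t|\le b/2v$ the unitary $w(t)$ is negligibly close to a unitary supported on $B_b(j)$.

The next two lemmas are versions of the principle that local perturbations act locally on gapped states; see [7, 9].

**Lemma 4.2.** *Let $Y$ be supported on an interval $I$ with $|I|\le Cs^2$. If $\|Y\|\le2$ and $\|Y\psi\|\approx1$, then $Y\psi\approx U\psi$ for a unitary $U$ supported on $I^b$.*

*Proof.* By (4.2), $\omega(Y^*YO)\approx\omega(O)$, uniformly over contractions $O$ supported outside $I^b$. Apply Uhlmann's theorem. $\square$

**Lemma 4.3.** *For $|t|\le1/8$ and every $j$, there is a unitary $U$ supported on $B_{3b}(j)$ with $e^{itH_{\le j}}\psi\approx U\psi$.*

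*Proof.* Put $Z=e^{itH_{\le j}}$ and $z=\langle Z\psi,\psi\rangle$. Lemma 4.1 gives $|z|\ge1/2$. Let $g$ be the centered Gaussian density of variance $b$. By the gap, $\int g(u)e^{iu(H-E)}du\approx|\psi\rangle\langle\psi|$. Conjugate by $Z$, apply the result to $\psi$, and use (4.3) for the whole chain:
$$zZ\psi\approx\int g(u)\,Ze^{iuH}Z^*e^{-iuH}\psi\,du=\int g(u)\,Zw(u)Z^*w(u)^*\psi\,du.$$
The range $|u|>b/2v$ contributes negligibly. On the remaining range, (4.1) shows that $Zw(u)Z^*w(u)^*$ is negligibly close to a unitary on $B_{2b}(j)$. Thus $Z\psi\approx Y\psi$ with $Y$ supported there and $\|Y\|\le2$. Apply Lemma 4.2. $\square$

### 4.2. A Bounded Parent Hamiltonian

We next remove the unbounded terms. For bounded Hamiltonians, decompositions into terms that nearly annihilate the ground state go back to [11, 15]. We obtain ours from a two-layer decomposition of the time evolution, in the spirit of [21]. This avoids commutators with the $H_j$.

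**Proposition 4.4.** *Let cuts $j_1<\dots<j_s$, at least $10b$ apart, divide the chain into intervals $I_0,\dots,I_s$. There are operators $0\le h_k\le2$, supported on $I_k^{4b}$, such that $\omega(h_k)\approx0$ and*
$$\sum_{k=0}^sh_k\ge\gamma(1-|\psi\rangle\langle\psi|)-\epsilon.$$
*Here $\gamma>0$ depends only on $\Delta$, and $\epsilon$ is negligible.*

*Proof.* Fix $t\in[0,1/8]$. For $1\le k\le s$, let $Z_k=e^{itH_{\le j_k}}$ and take $U_k$ from Lemma 4.3. Set $Z_0=U_0=1$, $Z_{s+1}=e^{itH}$ and $U_{s+1}=e^{itE}$. Then each $V_k=U_k^*Z_k$ satisfies $V_k\psi\approx\psi$. Define
$$u_k=V_{k+1}V_k^*\quad(k\text{ odd}),\qquad u_k=V_k^*V_{k+1}\quad(k\text{ even}).$$
We have $u_k\psi\approx\psi$ and, exactly,
$$e^{it(H-E)}=(\cdots u_3u_1)(u_0u_2\cdots).$$

By (4.3), $Z_{k+1}=w_kZ_ke^{itH_{I_k}}$, where $w_0=1$. Therefore
$$u_k=U_{k+1}^*w_ke^{itH_{I_k}}U_k\quad(k\text{ odd}),\qquad u_k=U_{k+1}^*(Z_k^*U_kw_kZ_k)e^{itH_{I_k}}\quad(k\text{ even}).$$
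By (4.1), $u_k\approx\tilde u_k$ for a unitary $\tilde u_k$ supported on $I_k^{4b}$. Those of equal parity have disjoint supports.

For numbers of modulus one, $|\prod z_k-1|^2\le2\sum|z_k-1|$. Applying this to each parity class gives, up to a negligible error,
$$|e^{it(H-E)}-1|^2\le4\sum_k|\tilde u_k(t)-1|.\tag{4.4}$$

Since $t\mapsto Z_k\psi$ is uniformly continuous, we can choose $U_k$ piecewise constant in $t$. Then $\tilde u_k(t)$ is piecewise strongly continuous, and we define
$$h_k=8\int_0^{1/8}|\tilde u_k(t)-1|\,dt.$$
We have $\omega(h_k)\le\sup_t\|(\tilde u_k(t)-1)\psi\|\approx0$. The average of $|e^{it\lambda}-1|^2$ over $t$ is $2-2\sin(\lambda/8)/(\lambda/8)$, which is bounded away from zero for $\lambda\ge\Delta$. Averaging (4.4) finishes the proof. $\square$

### 4.3. Finite-Dimensional Separators

The *cell* around cut $j$ is $B_{(b+6)b}(j)$. It consists of the *separator* $\Gamma=B_{(b+5)b}(j)$ and two *margins* $M^-,M^+$ of length $b$.

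**Proposition 4.5.** *There are unitaries $W^-,W^+$, supported on the left and right components of $B_{(b+6)b}(j)\setminus B_{4b}(j)$, and a unit vector $\chi\approx W^-W^+\psi$, with the following properties.*

1. *$P_\Gamma\chi\approx\chi$ for a projection $P_\Gamma$ on $\Gamma$ of rank at most $\exp(Cb^3\bar S)$.*
2. *The marginal of $\chi$ on $M^\pm$ is at most $2\rho_{M^\pm}$.*

*Proof.* **I.** Call $B_{5b}(j)$ shell $0$. For $1\le i\le b$, shell $i$ is $B_{(5+i)b}(j)\setminus B_{(4+i)b}(j)$, a union of two blocks of length $b$. Put $p=2^{-10}/b$.

Markov's inequality gives projections $P_i$ on the shells, of rank at most $\exp(Cb\bar S/p)$, such that $Q_i=1-P_i$ satisfies $\omega(Q_i)\le p$. For $i\ge1$ we apply it to each block separately, so that $P_i=P_i^-\otimes P_i^+$. Any product of these projections has expectation at least $1-(b+1)p\ge1/2$.

Let $\chi$ be $P_1\cdots P_b\psi$, normalized. Property 2 is immediate. Let $Y^\pm$ be $P_1^\pm\cdots P_b^\pm$, scaled so that $\|Y^\pm\psi\|=1$. Lemma 4.2 gives $W^\pm$ with the required supports and $W^\pm\psi\approx Y^\pm\psi$. Then
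$$W^-W^+\psi\approx Y^+W^-\psi\approx Y^+Y^-\psi,$$
and hence $W^-W^+\psi\approx\chi$.

**II.** For operators $O$ supported outside $\Gamma$, define the states
$$\omega_k(O)=\frac{\omega(OP_k\cdots P_b)}{\omega(P_k\cdots P_b)},\qquad0\le k\le b+1,$$
and put $\delta_k=\|\omega_k-\omega_{k+1}\|$. We claim that $\delta_0$ is negligible. We use the identity
$$P_k\cdots P_b=\sum_{l=k}^b(-1)^{l-k}Q_k\cdots Q_{l-1}P_{l+1}\cdots P_b+(-1)^{b+1-k}Q_k\cdots Q_b.\tag{4.5}$$
In the $l$-th term nothing acts on shell $l$. So (4.2) gives
$$\omega(OQ_k\cdots Q_{l-1}P_{l+1}\cdots P_b)\approx\omega(Q_k\cdots Q_{l-1})\,\omega(OP_{l+1}\cdots P_b).$$
Dropping every second factor and applying (4.2) repeatedly, we also get, up to a negligible error,
$$\omega(Q_k\cdots Q_{l-1})\le p^{(l-k)/2}\le32^{k-l}\qquad(k\le l\le b+1).$$

For $\|O\|\le1$, multiply (4.5) by $O-\omega_{k+1}(O)$ and take expectations. The term $l=k$ vanishes, and we obtain
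$$\delta_k\le2\sum_{l=k+1}^b32^{k-l}(\delta_{k+1}+\dots+\delta_l)+4\cdot32^{k-b-1}+\epsilon,$$
with $\epsilon$ negligible. Downward induction now gives $\delta_k\le2^{k-b}+2\epsilon$. Indeed, under the induction hypothesis the right side is at most
$$\big(\tfrac4{15}+\tfrac18\big)2^{k-b}+\big(\tfrac17+1\big)\epsilon.$$
This proves the claim.

**III.** The density operator of $\omega_0$ has rank at most $D=\prod_i\operatorname{rank}P_i\le\exp(Cb^3\bar S)$. The state $\omega_1$ is the marginal of $\chi$ outside $\Gamma$. So the $D$ leading Schmidt vectors of $\chi$ on $\Gamma$ carry weight at least $1-\delta_0$. Let $P_\Gamma$ project onto them. $\square$

### 4.4. Overlap Bounds

The method of the next lemma is to optimize positive operators on nested regions and to bound the energy of the resulting vector to second order. It comes from [20]; see also [8]. We prove the version we need in full.

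**Lemma 4.6.** *Let $\mathcal Y_0,\dots,\mathcal Y_s$ be finite-dimensional, $\mathcal X_i=\mathcal Y_0\otimes\cdots\otimes\mathcal Y_{i-1}$, and $D\ge9$. Let $G=g_1+\dots+g_{s+1}$ have self-adjoint terms, where $g_{s+1}$ acts on $\mathcal Y_s$. For $i\le s$, suppose that $g_i$ acts on $\mathcal Y_{i-1}\otimes\mathcal Y_i$, has norm at most $2$, and is a sum of at most $D^2$ product operators of norm at most $2$.*

*Let $G\xi=E_\xi\xi$ with $\|\xi\|=1$, and let $\mu$ be the largest overlap of $\xi$ with a unit vector $y_0\otimes\cdots\otimes y_s$. For $0<a_0\le1/\log D$, there is a unit vector $\varphi$, with marginals $\varphi_i$ on $\mathcal X_i$, such that*
$$\langle\varphi,G\varphi\rangle\le E_\xi+Csa_0^2\log^2D,\qquad\sum_{i=1}^sS(\varphi_i)\le m:=1+a_0^{-1}\log\mu^{-2}.$$

*Proof.* **I.** For $0<a\le a_0$ and invertible density operators $\sigma_i$ on $\mathcal X_i$, put $L_i=\sigma_i^{a/2}$, $L=L_s\cdots L_1$, and
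$$F=\log\|L\xi\|^2+a\delta\sum_i\log\det\sigma_i+am.$$
Take $a=a_0$ and $\sigma_i$ close to the projection onto $y_0\otimes\cdots\otimes y_{i-1}$, for an optimal product vector. Then fix $\delta>0$ so small that $F>0$ at this point.

The first two terms of $F$ are non-positive. So $F\ge F_0>0$ forces $a\ge F_0/m$ and $\det\sigma_i\ge e^{-m/\delta}$. Hence $F$ attains its maximum. At a maximizer, let $\varphi=L\xi/\|L\xi\|$.

**II.** Put $\kappa_i=1+\delta\dim\mathcal X_i$. At the maximizing $a$, the $L_i$ maximize
$$\log\|L\xi\|^2+2\delta\sum_i\log|\det L_i|-2\sum_i\kappa_i\log\|L_i\|_{2/a}$$
over *all* invertible operators on the $\mathcal X_i$, where $\|\cdot\|_{2/a}$ is the Schatten norm. Indeed, this expression is invariant under rescaling each $L_i$, and the unitary polar factor of each $L_i$ can successively be absorbed into $L_{i+1}$. Varying $L_i$ to $e^{tB}L_i$, with $B$ self-adjoint on $\mathcal X_i$, gives
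$$\operatorname{Re}\langle\varphi,L_s\cdots L_{i+1}BL_{i+1}^{-1}\cdots L_s^{-1}\varphi\rangle+\delta\operatorname{tr}B=\kappa_i\operatorname{tr}(B\sigma_i).$$
If $\sigma_k$ commutes with $\varphi_k$, then
$$\langle\varphi,L_kYL_k^{-1}\varphi\rangle=\langle\varphi,Y\varphi\rangle\quad\text{for all }Y\text{ on }\mathcal X_k.\tag{4.6}$$
Downward induction on $i$ therefore gives $\kappa_i\sigma_i=\varphi_i+\delta$ for all $i$, and (4.6) holds for all $k$.

**III.** At the maximizer, $\partial_aF\ge0$. Using (4.6), and then concavity of the entropy, we obtain
$$0\le m+\sum_i\operatorname{tr}\big((\varphi_i+\delta)\log\sigma_i\big)=m-\sum_i\kappa_iS(\sigma_i)\le m-\sum_iS(\varphi_i).$$

**IV.** We have $LGL^{-1}\varphi=E_\xi\varphi$. The $L_k$ with $k<i$ commute with $g_i$, and those with $k>i$ are removed by (4.6). Thus
$$E_\xi=\langle\varphi,g_{s+1}\varphi\rangle+\sum_{i=1}^sf_i(a/2),\qquad f_i(z)=\langle\varphi,\sigma_i^zg_i\sigma_i^{-z}\varphi\rangle.$$
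The entire function $f_i$ is bounded by $2$ on the imaginary axis. In a Schmidt decomposition $\varphi=\sum_k\sqrt{\lambda_k}\,x_k\otimes x_k'$ across $\mathcal X_i$,
$$f_i(z)=\sum_{k,l}\sqrt{\lambda_k\lambda_l}\Big(\frac{\lambda_k+\delta}{\lambda_l+\delta}\Big)^z\langle x_k\otimes x_k',\,g_i\,x_l\otimes x_l'\rangle.$$
For $|\operatorname{Re}z|\le1/2$, the scalar factor has modulus at most $\lambda_k+\lambda_l$. For a product operator $A\otimes B$, Cauchy–Schwarz gives
$$\sum_{k,l}(\lambda_k+\lambda_l)|A_{kl}||B_{kl}|\le2\|A\|\|B\|.$$
So $|f_i|\le4D^2$ on this strip. By the three lines theorem, $f_i$ is bounded by an absolute constant on the disk $|z|\le1/\log D$.

For real $x$ we have $f_i(-x)=\overline{f_i(x)}$, so $\operatorname{Re}f_i(x)$ is even. Cauchy's estimates give $|\operatorname{Re}f_i(a/2)-f_i(0)|\le Ca^2\log^2D$. Summing over $i$ proves the energy bound. $\square$

We now combine the three constructions.

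**Proposition 4.7.** *There is $R_0\le C\bar S^3\log^9(2\bar S)$ such that $T_j(\lfloor e^{R_0}\rfloor)\le3/4$ for every $j$.*

*Proof.* **I.** Let $D\ge9$ bound the rank in Proposition 4.5, with $\log D\le Cb^3\bar S$. Choose
$$s=\lceil C_1\bar S^2\log^6(2\bar S)\rceil,\qquad b=\lceil C_0\log s\rceil.$$
Take first $C_0$ and then $C_1$ large, depending only on $\Delta$. Then $b\le s$, and both $s^{-1}\log^2D$ and all negligible quantities below are smaller than any prescribed constant.

Place $s$ cells side by side, the first beginning at site $j+1$. Denote their central cuts, separators and margins by $j_k,\Gamma_k,M_k^\pm$. Let $W$ be the product of all the unitaries from Proposition 4.5, and put $\psi'=W\psi$. On each cell, the marginal of $\psi'$ is negligibly close in trace norm to that of the corresponding $\chi$.

We choose a finite-rank product projection $P$ with $P\psi'\approx\psi'$. Its factors are $P_{\Gamma_k}$ on the separators, projections onto finitely many eigenvectors of $\rho_M$ with positive eigenvalues on each margin $M$, and finite-rank projections on the two outer half chains.

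**II.** Take $h_k$ from Proposition 4.4 for the cuts $j_k$. Each factor of $W$ is supported either inside $I_k$ or outside $I_k^{4b}$. Hence $Wh_kW^*$ is still supported on $I_k^{4b}$. Let $g_{k+1}$ be its compression to the range of $P$.

Divide this range into factors $\mathcal Y_0,\dots,\mathcal Y_s$ at the left ends of the separators. For $i\le s$, the term $g_i$ acts only on $\mathcal Y_{i-1}$ and $\Gamma_i$. Expanding it in matrix units on the range of $P_{\Gamma_i}$ shows that $G=\sum g_i$ has the form required in Lemma 4.6.

By Proposition 4.4, the lowest eigenvalue of $G$ is negligible. Moreover, every unit vector of energy at most $\gamma/400$ is, up to a phase, within $1/10$ of $\psi'$. Apply Lemma 4.6 to a ground state $\xi$ of $G$, with $a_0=200/s$. By step I, we may assume that both $\xi$ and $\varphi$ are within $1/10$ of $\psi'$.

For some $i$ we have $S(\varphi_i)\le1+\frac1{200}\log\mu^{-2}$. Markov's inequality gives a truncation $\tilde\varphi$ of $\varphi$ with $\|\tilde\varphi-\varphi\|\le1/10$, whose Schmidt rank across $\mathcal X_i$ is
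$$r\le e^{100}/\mu.\tag{4.7}$$

**III.** For the truncated cells we use a product basis, formed from eigenvectors of $\rho_M$ on the margins and arbitrary orthonormal bases on the separators. For a basis vector $w$, let $K(w)$ be the sum of $-\log\lambda$ over its $2s$ margin eigenvalues $\lambda$. Put $R=1000sb\bar S$, and let $\Pi$ project onto those $w$ with $K(w)\le R$. Their number $N$ satisfies
$$N\le e^RD^s\le\exp(Csb^3\bar S).$$

By property 2 of Proposition 4.5, the expectation of $\min\{-R^{-1}\log\rho_M,1\}$ in $\psi'$ is at most $2b\bar S/R$, up to a negligible error. Summing over the margins gives $\|(1-\Pi)\psi'\|^2\le1/100$. It follows that
$$|\langle\tilde\varphi,\Pi\psi'\rangle|\ge\tfrac12,\qquad|\langle\tilde\varphi,\Pi\xi\rangle|\ge\tfrac12.\tag{4.8}$$

Let $\tilde\varphi_w$ and $\xi_w$ be the contractions with $w$. They are vectors on the two outer half chains. The first has Schmidt rank at most $r$, and all singular values of the second are at most $\mu$. Summing over the $N$ retained basis vectors,
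$$\tfrac12\le\sum_w|\langle\tilde\varphi_w,\xi_w\rangle|\le\mu\sqrt r\sum_w\|\tilde\varphi_w\|\le\mu\sqrt{rN}.$$
With (4.7), this gives $r\le4e^{200}N$.

Since $W$ acts to the right of cut $j$, the vector $W^*\Pi\tilde\varphi$ has Schmidt rank at most $rN\le4e^{200}N^2$ there. Its norm is at most one, and by (4.8) its overlap with $\psi$ is at least $1/2$. As $sb^3\bar S\le C\bar S^3\log^9(2\bar S)$, the proof is complete. $\square$

### 4.5. Singular Value Bounds

It remains to control the small singular values. Fixed additive errors are no longer acceptable, so we return to $H$. For bounds on the spread of the entanglement spectrum in finite dimensions, compare [5].

Fix $j$ and shift $H_j$ so that its spectrum starts at $0$. Let $E_\nu$, $\nu=0,1,\dots$, be the spectral projections of $\lfloor H_j\rfloor$, and put $\hat\rho=\sum_\nu E_\nu\rho_jE_\nu$.

By Lemma 4.1, the distribution of $\nu$ has mean at most $4$, and thus Shannon entropy at most $3$. The conditional states after a projective measurement have average entropy at most $S(\rho_j)$. Hence $S(\hat\rho)\le S_{\max}+3$.

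Let $\hat\lambda_k$ be the decreasing eigenvalues of $\hat\rho$, and $\hat T(n)=\sum_{k>n}\hat\lambda_k$. Since $k\hat\lambda_k\le1$,
$$\int_0^\infty\hat T(\lfloor e^R\rfloor)\,dR=\sum_k\hat\lambda_k\log k\le S_{\max}+3.\tag{4.9}$$

**Lemma 4.8.** *There is $\theta<1$, depending only on $\Delta$, such that for all positive integers $n,r',r$ with $r\ge n^4r'$ and $T_j(r)\le3/4$,*
$$T_j(r)\le\theta\,T_j(r')+2\hat T(n)+1/n.$$

*Proof.* Let $P$ project onto $n$ leading eigenvectors of $\hat\rho$, chosen so that $P$ commutes with $\lfloor H_j\rfloor$. If $\dim\mathcal H_j<n$, take $P=1$. Put $\chi=P\psi$ and $\epsilon=\hat T(n)=\|(1-P)\psi\|^2$. Only $H_j-\lfloor H_j\rfloor$, $\Phi_{j-1}$ and $\Phi_j$ can fail to commute with $P$. Therefore
$$\|P(H-E)\chi\|=\|P(H-E)(1-P)\psi\|\le3\sqrt\epsilon.$$

Split the Schmidt decomposition of $\chi$ at cut $j$ as $\chi_1+\chi_2+\chi_3$, according to the indices $k\le r'$, $r'<k\le r$ and $k>r$. Each part is obtained from $\chi$ by a projection on either side of the cut. So each lies in the range of $P$ and in the domain of $H$, and neither $H_{\le j}$ nor $H_{>j}$ has matrix elements between different parts.

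Put $x=\|\chi_3\|^2$ and $x'=\|\chi_2\|^2+x$. Then
$$x\le T_j(r)\le x+\epsilon,\qquad x'\le T_j(r'),\qquad\langle\psi,\chi_3\rangle=x.$$
The gap gives
$$\Delta x(1-x)\le\langle\chi_3,(H-E)\chi_3\rangle\le3\sqrt{x\epsilon}+\sqrt{x(x'-x)}+|\langle\chi_3,P\Phi_jP\chi_1\rangle|.$$
The vector $P\Phi_jP\chi_1$ has norm at most one and Schmidt rank at most $n^2r'$. The singular values of $\chi_3$ are at most $r^{-1/2}$. So the last term is at most $n\sqrt{r'/r}\le1/n$.

Since $x\le3/4$, Young's inequality gives $x\le C(\epsilon+x'-x+1/n)$. Thus $x\le\theta x'+\epsilon+1/n$ with $\theta=C/(1+C)$. $\square$

### 4.6. Area Law

**Theorem 4.9 (Area Law).** *Suppose Assumption 3.1 holds and $S(\rho_j)\le S_{\max}$ for all $j$. Then, for every cut $j$,*
$$S(\rho_{1,j})\le C(1+S_{\max})^3\log^9(2+S_{\max}),$$
*where $C$ depends only on $J/\Delta$. Conversely, $\max_jS(\rho_j)\le2\max_jS(\rho_{1,j})$.*

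*Proof.* Choose $0<\kappa<1/4$ with $\theta<1-4\kappa$, and put $t(R)=T_j(\lfloor e^R\rfloor)$. For $R\ge R_0$, Proposition 4.7 allows us to apply Lemma 4.8 with $n=\lfloor e^{\kappa R}\rfloor$ and $r'=\lfloor e^{(1-4\kappa)R}\rfloor$. This gives
$$t(R)\le\theta\,t((1-4\kappa)R)+2\hat T(\lfloor e^{\kappa R}\rfloor)+2e^{-\kappa R}.$$
For $R<R_0$ we use $t(R)\le1$. By (4.9), for every finite $R_1$,
$$\int_0^{R_1}t\le R_0+\frac\theta{1-4\kappa}\int_0^{R_1}t+\frac{2(S_{\max}+4)}\kappa.$$
Hence
$$\sum_k(\sigma^j_k)^2\log k=\int_0^\infty t\le C(R_0+\bar S).$$
Gibbs' inequality, applied with the distribution $6/(\pi^2k^2)$, bounds $S(\rho_{1,j})$ by twice this sum plus $\log(\pi^2/6)$.

For the converse, $S(\rho_j)$ equals the entropy of the complement of site $j$. By subadditivity, this is at most the sum of the entropies at the two adjacent cuts. $\square$

**Corollary 4.10.** *Let $\alpha,\beta\in(0,\infty)$. Under Assumption 3.1, a bound on $\max_jS^\beta(\rho_j)$ implies a bound on $\max_jS^\alpha(\rho_{1,j})$, depending otherwise only on $J/\Delta$, $\alpha$ and $\beta$, if and only if $\beta\le1\le\alpha$.*

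*Proof.* Combine Theorem 4.9 and Propositions 3.2 and 3.3 with monotonicity in the order. $\square$

The hypothesis of Theorem 4.9 can be checked on the on-site terms alone.

**Corollary 4.11.** *Suppose Assumption 3.1 holds, and that for a single $u>0$ we have $\operatorname{tr}e^{-u(H_j-\inf\operatorname{spec} H_j)}\le Z$ for all $j$. Then Theorem 4.9 applies with $S_{\max}=4Ju+\log Z$.*

*Proof.* Use Lemma 4.1 and the Gibbs variational principle. $\square$

This covers, for instance, identical harmonic oscillators or Dirichlet Laplacians on a fixed bounded domain, with arbitrary bounded nearest neighbor interactions, whenever the gap condition holds.

**Theorem 4.12.** *Suppose Assumption 3.1 holds and $S^\beta(\rho_j)\le M$ for all $j$, where $0<\beta<1$. For $0<\varepsilon\le1/2$, there is a vector within $\varepsilon$ of $\psi$ with TT ranks at most $\exp(C\log^2(d/\varepsilon))$. Here $C$ depends only on $J/\Delta$, $\beta$ and $M$.*

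*Proof.* Constants may now depend on $\beta$ and $M$. Let $x_1,x_2,\dots$ be the eigenvectors of $\rho_j$, in order of decreasing eigenvalues. The weight beyond the first $l$ of them is at most $Cl^{1-1/\beta}$. The weight of $\nu\ge l$ is at most $4/l$.

The span of the $E_\nu x_k$ with $\nu<l$ and $k\le l$ is invariant under all $E_\nu$ and has dimension at most $l^2$. By the triangle inequality, it carries weight at least $1-Cl^{-c}$. Hence $\hat T(n)\le Cn^{-c}$.

Iterating Lemma 4.8 from $r_0=\lfloor e^{R_0}\rfloor$ gives
$$T_j(n^{4k}r_0)\le\theta^k+Cn^{-c}.$$
For suitable $k$ and $\log n$, both of order $\log(d/\varepsilon)$, this is at most $\varepsilon^2/d$. Truncating at all cuts to rank $r$ has squared error at most $\sum_jT_j(r)$ [22], which proves the claim. $\square$

## 5. Summary

For gapped chains with bounded interactions, the single-site von Neumann entropy can replace the logarithm of the local dimension in the area law. It is the only Rényi entropy of positive order for which a bound on sites implies a bound of the same order on cuts.

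**Key Ingredients.** Proposition 4.4 trades the unbounded Hamiltonian for a bounded one. Proposition 4.5 creates finite-dimensional separators, although individual sites cannot be truncated accurately. Lemma 4.6 then yields a low-rank vector of constant overlap. Finally, Lemma 4.8 controls the tail at a cut *linearly* in the tail at one site, which is why an entropy bound suffices.

**Assumptions on the Hamiltonian.** Boundedness of the interactions is used throughout, and we make no claim for unbounded ones. The proof uses the entropies of only $O(\bar S^2\log^8(2\bar S))$ sites next to the cut. The two adjacent sites would not be enough, as the four-site example of [4] shows.

**Sharpness.** We have not tracked the dependence on $J/\Delta$, and we do not claim that the exponent $3$ is optimal. Under a single-site Rényi bound of order below one, the worst-case logarithmic TT rank lies between $(\log d)^{3/2-o(1)}$ and $O(\log^2d)$. We have not determined the exact exponent.
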